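# On the oracle complexity of minimizing partially separable nonconvex functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the number of evaluations needed to reach gradient norm $\epsilon$ for a function of $n$ variables that is bounded below, has globally Lipschitz gradient and Hessian, and is a sum of elements involving at most $r$ variables each. Only the sum can be evaluated, and its Hessian may be dense. The best bound available without such structure is $O(n+n^{1/3}\epsilon^{-3/2})$. We give a deterministic finite-difference method which, in exact arithmetic and given $r$ and the problem's constants, needs $O(n+r^{8/9}n^{1/9}\epsilon^{-3/2})$ gradients, up to logarithmic factors. We then show that every deterministic first-order method needs $\Omega(r^{2/9}n^{1/9}\epsilon^{-3/2}/|\log\epsilon|)$ evaluations, provided $\epsilon$ is at most a small multiple of $n^{-2}$ and $r$ is at least a large multiple of $|\log\epsilon|^2$. For deterministic methods and elements of polylogarithmic size, the optimal exponent of the dimension is therefore $1/9$.

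**Keywords:** oracle complexity, lower bounds, partial separability, finite differences, nonconvex optimization.

## 1 Introduction

Our subject is the cost of finding a point with $\|\nabla f(x)\|\le\epsilon$ for the problem

$$\min_{x\in\mathbb R^n} f(x),\qquad f(x)=\sum_{S\subseteq\{1,\dots,n\},\ |S|\le r} f_S(x_S), \tag{1.1}$$

where $f$ is smooth, bounded below and possibly nonconvex, and each *element* $f_S$ depends only on the variables indexed by $S$. This is the coordinate form of the partial separability of Griewank and Toint (1982). It does not imply sparsity, since the Hessian can be full already for $r=2$. Cost is measured in calls to an oracle returning $f(x)$ and $\nabla f(x)$. The elements cannot be evaluated separately.

Cubic regularization needs $O(\epsilon^{-3/2})$ iterations when Hessians are available (Nesterov and Polyak, 2006). Cartis, Gould and Toint (2010) replaced the Hessians by finite differences, and obtained bounds of $O(n\epsilon^{-3/2})$ gradients or $O(n^2\epsilon^{-3/2})$ function values. Reusing Hessians reduces the first factor $n$ to $n^{1/2}$ (Doikov, Chayti and Jaggi, 2023, Doikov and Grapiglia, 2023). Adil, Bullins, Sidford and Zhang (2025) reached $O(n+n^{1/3}\epsilon^{-3/2})$ up to logarithms, and a method of Chen, Liu, Luo and Zhang removes these (see Wu et al., 2026, Proposition A.1). Wu et al. (2026) proved that the factor $n^{1/3}$ is optimal, even for randomized methods, when $n$ is at least a multiple of $|\log\epsilon|$ and no bound on the Hessian's norm is prescribed. In unrestricted dimension and with such a bound, the optimal deterministic order is $\epsilon^{-7/4}$ (Zhou, 2026).

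Cartis et al. (2010) end their Section 3 by pointing to sparsity and partial separability as ways of reducing the dependence on $n$. If the elements are smooth and can be differenced one at a time, the gain is immediate. If only their sum is accessible and the Hessian is dense, it is not clear that there is any gain. The analysis of partially separable problems by Chen, Toint and Wang (2017) uses derivatives of the elements and concerns the order in $\epsilon$, so it does not answer this question.

We show here that there is a gain, and we determine its limit. Let $T$ be $\epsilon^{-3/2}$ times the problem constant given in (2.1). Up to logarithmic factors, and under global Lipschitz assumptions,

$$O\big(n+r^{8/9}n^{1/9}\,T\big)\ \text{ evaluations suffice, and }\ \Omega\big(r^{2/9}n^{1/9}\,T\big)\ \text{ are necessary.} \tag{1.2}$$

The lower bound applies to deterministic methods, for $\epsilon$ small enough in terms of $n$ and for $r$ at least a multiple of $\log^2T$. The upper bound does not use the index sets of the elements, while the lower bound holds even if they are known. To our knowledge, neither bound was available for small elements.

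Section 2 states the assumptions. Section 3 shows that the Hessian of (1.1) varies slowly in a mixed norm. Section 4 turns this fact into an algorithm, and Section 5 constructs the example giving the lower bound. The scope of the results is discussed in Section 6.

## 2 The problem class and some known inequalities

We write $\langle\cdot,\cdot\rangle$ for the Euclidean inner product, $\|\cdot\|$ for the Euclidean norm and the norms it induces on matrices and multilinear maps, and $\|\cdot\|_F$ for the Frobenius norm. The letters $c$ and $C$ denote positive absolute constants whose values may change. From here on, the constants in $O(\cdot)$ are also absolute. A function has *order* $r$ if it can be written as in (1.1).

**A.1:** $f$ is twice continuously differentiable and, for all $x,y\in\mathbb R^n$,
$$\|\nabla^2f(x)\|\le L_g,\qquad \|\nabla^2f(x)-\nabla^2f(y)\|\le L_H\|x-y\|.$$

**A.2:** $f(x_0)-\inf f\le\Delta$ for the given starting point $x_0$.

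**A.3:** $f$ has order $r$, where $1\le r\le n$.

No bounds are imposed on the individual elements. We define

$$T=\frac{\Delta\sqrt{L_H}}{\epsilon^{3/2}},\qquad \Lambda=\frac{L_g}{\sqrt{L_H\epsilon}},\qquad \mathcal L=\log(3nT\Lambda), \tag{2.1}$$

and suppose that $T,\Lambda\ge1$. Replacing $f(x)$ by $\sqrt{L_H}\,\epsilon^{-3/2}f(x_0+\sqrt{\epsilon/L_H}\,x)$ does not alter evaluation counts. We therefore assume throughout that

$$x_0=0,\qquad \epsilon=L_H=1,\qquad L_g=\Lambda,\qquad \Delta=T. \tag{2.2}$$

A *deterministic first-order method* chooses each evaluation point, and its output, as an arbitrary function of the values and gradients received so far. Arithmetic is exact and is not counted.

We use three classical results.

**Lemma 2.1**

*(i) (Markov) A real polynomial $p$ of degree at most $r$ satisfies $|p'(0)|\le2r^2\max_{[0,1]}|p|$.*

*(ii) (Khintchine) If the $\varsigma_i$ are independent uniform signs, then $\mathbb E|\sum_i\varsigma_ia_i|\ge\|a\|/\sqrt3$.*

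*(iii) For $1\le m<n$, there is an $n\times m$ matrix $U$ with orthonormal columns such that $\|v\|^2\le C\log(3n)\|v\|_1^2/m$ whenever $U^Tv=0$.*

**Proof.** See DeVore and Lorentz (1993, Chapter 4) for (i), and Kashin (1977) and Garnaev and Gluskin (1984) for (iii). Part (ii) follows from Hölder's inequality and $\mathbb E(\sum_i\varsigma_ia_i)^4\le3\|a\|^4$. □

## 3 The Hessian of a partially separable function

For an $n\times n$ matrix $E$, define

$$\|E\|_{\rm mix}=\Big[\sum_i\Big(\sum_j|E_{ij}|\Big)^2\Big]^{1/2}.$$

Since $\|E\|_{\rm mix}\le\sqrt n\|E\|_F\le n\|E\|$, A.1 alone makes the Hessian Lipschitz in this norm with constant $n$. We show that A.3 reduces this to about $n^{1/3}$.

The proof uses the central differences $\delta_j^tg(x)=[g(x+te_j)-g(x-te_j)]/(2t)$. These operators commute and preserve the order of a function. The first inequality below is a version of the bound on $L_1$ influences of Bačkurs and Bavarian (2013) and Filmus, Hatami, Keller and Lifshitz (2014). The second follows by the argument of Littlewood (1930).

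**Lemma 3.1** *Suppose that $g$ has order $r$ and $|g|\le a$ on $\mathbb R^n$. Then, for all $x$ and all $s,t>0$,*

$$\sum_j|\delta_j^tg(x)|\le\frac{2r^2a}{t},\qquad \sum_j\Big(\sum_i|\delta_i^s\delta_j^tg(x)|^2\Big)^{1/2}\le\frac{7r^4a}{st}. \tag{3.1}$$

**Proof.** Fix reals $t_j$, and let the $\xi_j$ be independent Bernoulli variables with mean $\theta$. Then $p(\theta)=\mathbb E\,g(x+\sum_j\xi_jt_je_j)$ is a polynomial of degree at most $r$, bounded by $a$ on $[0,1]$. Hence

$$\Big|\sum_j[g(x+t_je_j)-g(x)]\Big|=|p'(0)|\le2r^2a.$$

Apply this with $t_j=\varsigma_jt$ and with $t_j=-\varsigma_jt$, where $\varsigma_j$ is the sign of $\delta_j^tg(x)$. Subtraction gives the first inequality.

For any fixed signs, the function $\sum_i\varsigma_i\delta_i^sg$ therefore has order $r$ and is bounded by $2r^2a/s$. Applying the first inequality to it gives $\sum_j|\sum_i\varsigma_i\delta_i^s\delta_j^tg(x)|\le4r^4a/(st)$. We conclude by averaging over the signs and using Lemma 2.1(ii). □

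We next pass from differences to derivatives.

**Lemma 3.2** *Suppose that $g$ has order $r$, that $|g|\le a$, and that $\nabla^2g$ is Lipschitz with constant $b$, where $a,b>0$. Then, for all $x$,*

$$\|\nabla^2g(x)\|_{\rm mix}\le10\,r^{8/3}(nab^2)^{1/3}\sqrt{\log(3n)}.$$

**Proof.** Let $M(s,t)$ be the matrix with entries $\delta_i^s\delta_j^tg(x)$. Since $|\delta_i^sg-\partial_ig|\le bs^2/6$, the function $(\delta_i^s-\delta_i^{s/2})g$ is bounded by $bs^2/4$. It has order $r$, so (3.1) shows that each row of $M(s,t)-M(s/2,t)$ has $\ell_1$ norm at most $r^2bs^2/(2t)$. In the same way, each column of $M(s/2,t)-M(s/2,t/2)$ has $\ell_1$ norm at most $r^2bt^2/s$.

We sum these estimates over the pairs $(2^{-k}s,2^{-k}t)$, along which $M$ tends to $\nabla^2g(x)$. This gives

$$\nabla^2g(x)=M(s,t)+S+S',$$

where the rows of $S$ have $\ell_1$ norm at most $r^2bs^2/t$ and the columns of $S'$ have $\ell_1$ norm at most $2r^2bt^2/s$. For any set $\mathcal I$ of $m$ rows, the Cauchy–Schwarz inequality and the second part of (3.1) now yield

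$$\sum_{i\in\mathcal I}\sum_j|\partial_i\partial_jg(x)|\le\frac{7r^4a\sqrt m+r^2bms^3+2r^2bnt^3}{st}.$$

With $s^3=r^2a/(b\sqrt m)$ and $t^3=r^2a\sqrt m/(bn)$, the right-hand side equals $10r^{8/3}(nab^2)^{1/3}\sqrt m$. The $m$-th largest $\ell_1$ norm of a row is thus at most $10r^{8/3}(nab^2)^{1/3}/\sqrt m$. Squaring and summing over $m$ finishes the proof. □

We apply this lemma to third differences of $f$, and then lower the order of the difference by Marchaud's argument (DeVore and Lorentz, 1993, Chapter 2).

**Theorem 3.3** *Suppose that A.1, A.3 and (2.2) hold. Then, for all $x$ and $y$,*

$$\|\nabla^2f(y)-\nabla^2f(x)\|_{\rm mix}\le L_{\rm mix}\max[1,\|y-x\|],\qquad L_{\rm mix}=C\,r^{8/3}n^{1/3}\mathcal L^{3/2}\ge1. \tag{3.2}$$

**Proof.** Fix a unit vector $d$. For $u>0$, let $\tau_u$ be translation by $ud$ and let $D_u=\tau_u-1$. Define

$$\omega_k(u)=\sup_x\|D_u^k\nabla^2f(x)\|_{\rm mix}\le2^kn\Lambda.$$

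The function $D_u^3f$ has order $r$, is bounded by $u^3$, and has an $8$-Lipschitz Hessian. Lemma 3.2 gives $\omega_3(u)\le K_0u$, with $K_0=40r^{8/3}n^{1/3}\sqrt{\log(3n)}$.

The identities $D_{2u}^2=4D_u^2+(\tau_u+3)D_u^3$ and $D_{2u}=2D_u+D_u^2$ imply that

$$\omega_2(u)\le\tfrac14\omega_2(2u)+\omega_3(u),\qquad \omega_1(u)\le\tfrac12\omega_1(2u)+\tfrac12\omega_2(u).$$

Since $\omega_2$ is bounded, iterating the first inequality gives $\omega_2(u)\le2K_0u$. Iterating the second $j$ times then gives $\omega_1(u)\le2^{1-j}n\Lambda+jK_0u$. It remains to take $j=\lceil\log_2(2n\Lambda)\rceil$. □

## 4 A first-order finite-difference algorithm

Our algorithm maintains a rough Hessian approximation $B$ and uses it to precondition a regularized Newton equation. If $B$ has error $\mu$, a step costs about $\sqrt\mu$ gradients. Theorem 3.3 will allow us to maintain this accuracy, along the vectors where it is needed, for about $L_{\rm mix}/\mu$ gradients per step.

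Several ingredients are known. Infrequent Hessian evaluation is combined with acceleration by Adil et al. (2025). Jiang, Mokhtari and Patitucci (2024) learn a Hessian approximation from its observed errors. Royer, O'Neill and Wright (2020) monitor negative curvature while solving a Newton equation. Recurrence (4.3) below is an accelerated proximal-point iteration in the manner of Güler (1992).

We set

$$\eta=10^{-3},\quad h=\frac{\eta}{2n},\quad \mu=\lceil(L_{\rm mix}\mathcal L)^{2/3}\rceil,\quad J=\lceil\log_2(251T)\rceil,$$

$$\nu=4\mu-\tfrac12,\quad \theta=(1+8\nu)^{-1/2},\quad \beta=\frac{1-\theta}{1+\theta},\quad i_*=\lceil C_*\sqrt\mu\,\mathcal L\rceil,\quad p_*=\lceil C_*\mathcal L\rceil,$$

where $C_*$ is a sufficiently large absolute constant. A *difference* at $x$ along a unit vector $v$ is the vector $[\nabla f(x+hv)-\nabla f(x)]/h$. We use only that it lies within $h$ of $\nabla^2f(x)v$.

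**Products.** During iteration $k$ we keep an orthonormal basis $v_1,v_2,\dots$ of the span $V$ of the vectors multiplied so far. We also keep the differences $w_1,w_2,\dots$ at $x_k$ along this basis. Define a symmetric matrix $H$ by

$$\langle v_i,Hv_j\rangle=\langle w_i,v_j\rangle\qquad(i\le j).$$

For this definition, the basis is completed at the end of the iteration, with $w_i=\nabla^2f(x_k)v_i$ for the added vectors. The product $Hv_j$ is $w_j$ with its component along each $v_i$, $i<j$, replaced by $\langle w_i,v_j\rangle$. Each product with $H$ is therefore computed exactly from at most one new difference. Moreover,

$$\|H-\nabla^2f(x_k)\|\le\sqrt{2n}\,h\le\eta. \tag{4.1}$$

**The approximation $B$.** Let $a_j$ be the largest multiple of $2^j\mu$ not exceeding the iteration index $k$. We shall see that $k\le250T$, so that $a_J=0$. Define

$$E_j=\nabla^2f(x_{a_j})-\nabla^2f(x_{a_{j+1}})\quad(0\le j<J),\qquad E_J=\nabla^2f(x_0).$$

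These matrices sum to $\nabla^2f(x_{a_0})$. The algorithm stores symmetric estimates $X_j$ of the $E_j$, and $B$ always denotes $\sum_{j=0}^JX_j$.

For $j<J$, let $U_j$ be the matrix of Lemma 2.1(iii) with $\lceil2^jL_{\rm mix}\rceil$ columns, or the identity if this number is at least $n$. To *refresh* $X_j$, we take differences along these columns at $x_{a_j}$ and $x_{a_{j+1}}$, and subtract them to obtain an estimate $Y$ of $E_jU_j$. We then let $X_j$ be the symmetric matrix of least Frobenius norm satisfying

$$\|X_j\|_{\rm mix}\le2^j\mu L_{\rm mix},\qquad \|X_jU_j-Y\|_F\le2h\sqrt n. \tag{4.2}$$

All steps will have length at most $\frac12$. By Theorem 3.3, $E_j$ itself therefore satisfies (4.2).

> **Algorithm 4.1: SOLVE$(b)$**
>
> **Step 0:** Set $z=0$, $\xi=b$ and $p=0$.
>
> **Step 1:** If $B$ has an eigenvalue below $-2\mu$, let $u$ be an associated unit eigenvector. Otherwise set $u=(B+4\mu I)^{-1}\xi$.
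>
> **Step 2:** Compute $Hu$, enlarging $V$. If $V$ contains a unit vector $v$ with $\langle v,Hv\rangle<-\frac14$, *interrupt* and report $v$.
>
> **Step 3 (correction):** If $\|(H-B)u\|>\mu\|u\|$, let $\hat u$ and $y$ be the unit vectors along $u$ and $(H-B)u$. Add $\frac{\mu}{4(J+1)}(y\hat u^T+\hat uy^T)$ to each of $X_0,\dots,X_J$ and return to Step 1.
>
> **Step 4:** Replace $z$ by $z+u$, $\xi$ by $(B-H)u$ and $p$ by $p+1$. Return $z$ if $p=p_*$, and go to Step 1 otherwise.

> **Algorithm 4.2: PS-FD**
>
> **Step 0:** Set $k=0$ and $X_j=0$ for $j<J$. Let $X_J$ be the symmetric part of the matrix of the $n$ coordinate differences at $x_0$.
>
> **Step 1:** Refresh every $X_j$, $j<J$, for which $k$ is a positive multiple of $2^j\mu$.
>
> **Step 2:** Set $g=\nabla f(x_k)$, $V=\{0\}$ and $s^{-1}=s^0=0$. For $i=0,\dots,i_*-1$, compute
> $$s^{i+1}=\mathrm{SOLVE}\big(\nu[(1+\beta)s^i-\beta s^{i-1}]-g\big). \tag{4.3}$$
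> If a call is interrupted with a vector $v$, choose $s_k=\pm\frac14v$ with $\langle g,s_k\rangle\le0$ and go to Step 4.
>
> **Step 3:** Set $s=s^{i_*}$. If $\|s\|\le\frac12$, terminate with $x_k+s$. Otherwise set $s_k=s/(2\|s\|)$.
>
> **Step 4:** Set $x_{k+1}=x_k+s_k$, increase $k$ by one and go to Step 1.

Concerning $g$, the analysis uses only $\|g-\nabla f(x_k)\|\le\eta$. We first control the corrections through the potential $\Phi=\sum_{j=0}^J\|E_j-X_j\|_F^2$.

**Lemma 4.1** *Suppose that A.1 and A.3 hold and that $k\le250T$. After a refresh of $X_j$,*

$$\|E_j-X_j\|_F^2\le C\,2^j\mu^2L_{\rm mix}\mathcal L.$$

*Each correction decreases $\Phi$ by at least $\mu^2/(4(J+1))$. Every call to SOLVE is finite, and an uninterrupted call returns $z\in V$ with*

$$\|b-(H+4\mu I)z\|\le2^{-p_*}\|b\|. \tag{4.4}$$

**Proof.** After a refresh, $Z=E_j-X_j$ satisfies $\|ZU_j\|_F\le4h\sqrt n\le n^{-1/2}$. The rows of $Z'=Z-ZU_jU_j^T$ are orthogonal to the columns of $U_j$, and $\|Z'\|_{\rm mix}\le2^{j+1}\mu L_{\rm mix}+1$. If $U_j=I$, then $Z'=0$. Otherwise Lemma 2.1(iii), applied to each row, gives $\|Z'\|_F^2\le C\mathcal L\|Z'\|_{\rm mix}^2/(2^jL_{\rm mix})$. The first claim follows.

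Since $\|x_k-x_{a_0}\|\le(\mu-1)/2$, (4.1) gives $\|H-\nabla^2f(x_{a_0})\|\le\mu/2$. At a correction we thus have

$$\Big\langle y,\sum_j(E_j-X_j)\hat u\Big\rangle\ge\mu/2.$$

Each $X_j$ is increased by $\alpha=\mu/(2(J+1))$ times the matrix $\frac12(y\hat u^T+\hat uy^T)$, whose Frobenius norm is at most one. The change in $\Phi$ is therefore at most $-\alpha\mu+(J+1)\alpha^2=-\mu^2/(4(J+1))$. In particular, every call is finite.

If Step 1 selects an eigenvector and there is no interruption, then $\langle u,(H-B)u\rangle>2\mu-\frac14>\mu$, and a correction is made. Whenever Step 4 is reached, we therefore have $u=(B+4\mu I)^{-1}\xi$ and $\|u\|\le\|\xi\|/(2\mu)$. That step preserves the identity $\xi=b-(H+4\mu I)z$, and the new residual has norm at most $\mu\|u\|\le\|\xi\|/2$. This proves (4.4). □

We next check that Step 2 solves a regularized Newton equation.

**Lemma 4.2** *Suppose that A.1–A.3 hold, that $k\le250T$ and that $f(x_k)\le f(x_0)$. If Step 3 of Algorithm PS-FD is reached, then $s\in V$ and $\|g+(H+\frac12I)s\|\le\eta$.*

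**Proof.** Let $\Pi$ be the orthogonal projector onto the complement of the final $V$, and set $A=H+\frac12I+34\Lambda^2\Pi$. We have $\|H\|\le2\Lambda$, and no interruption has occurred. Hence, for $v\in V$ and $w\perp V$,

$$\langle v+w,(A-\tfrac18I)(v+w)\rangle\ge\tfrac18\|v\|^2-4\Lambda\|v\|\|w\|+32\Lambda^2\|w\|^2\ge0.$$

Thus $\frac18I\preceq A\preceq37\Lambda^2I$. Also, $A$ agrees with $H+\frac12I$ on $V$, which contains every $s^i$.

Let $s^*=-A^{-1}g$, so that $\|s^*\|\le8\|g\|$. Put $d_i=s^i-s^*$ and $\bar d=\max_{i\le i_*}\|d_i\|$. By (4.3) and (4.4),

$$d_{i+1}=\nu(A+\nu I)^{-1}[(1+\beta)d_i-\beta d_{i-1}]+\zeta_i,\qquad \|\zeta_i\|\le2^{-p_*}(3\bar d+9\|g\|).$$

Each eigenvalue $\lambda$ of $\nu(A+\nu I)^{-1}$ satisfies $0<\lambda\le1-\theta^2=4\beta/(1+\beta)^2$. Both roots of $t^2-\lambda(1+\beta)t+\lambda\beta$ therefore have modulus $\sqrt{\lambda\beta}\le e^{-\theta}$. It follows that the solution of the homogeneous scalar recurrence with values $0,1$ at indices $-1,0$ is bounded by $(i+1)e^{-\theta i}$. Superposition gives

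$$\|d_i\|\le16(i+1)e^{-\theta i}\|g\|+i^22^{-p_*}(3\bar d+9\|g\|).$$

Since $\log\mu=O(\mathcal L)$, we have $i_*^22^{-p_*}\le\frac16$ for large $C_*$. Then $\bar d\le67i_*\|g\|$, and so

$$\|g+(H+\tfrac12I)s\|=\|Ad_{i_*}\|\le37\Lambda^2\big[16(i_*+1)e^{-\theta i_*}+210\,i_*^32^{-p_*}\big]\|g\|.$$

Finally, $\theta\ge1/(6\sqrt\mu)$, and A.1 and A.2 give $\|g\|\le\sqrt{2\Lambda T}+\eta$. The right-hand side is thus at most $\eta$ for a large enough absolute $C_*$. □

We can now count the evaluations.

**Theorem 4.3** *Suppose that A.1–A.3 hold and that $T,\Lambda\ge1$. Then Algorithm PS-FD, given $r$, $L_g$, $L_H$, $\Delta$ and $\epsilon$, returns a point with $\|\nabla f(x)\|\le\epsilon$ after at most*

$$C\big(n+r^{8/9}n^{1/9}\,T\mathcal L^3\big) \tag{4.5}$$

*gradient evaluations. A derivative-free variant does so after at most $C(n^2+r^{8/9}n^{10/9}T\mathcal L^3)$ function evaluations.*

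**Proof.** Consider an iteration with $k\le250T$ and $f(x_k)\le f(x_0)$. If it terminates, Lemma 4.2 and (4.1) give

$$\|\nabla f(x_k+s)\|\le\|g+Hs\|+\tfrac12\|s\|^2+2\eta\le\tfrac14+\tfrac18+3\eta<1.$$

Otherwise $\|s_k\|\le\frac12$, and

$$f(x_{k+1})-f(x_k)\le\langle g,s_k\rangle+\tfrac12\langle s_k,Hs_k\rangle+\tfrac16\|s_k\|^3+\eta. \tag{4.6}$$

After an interruption, the right-hand side is at most $-\frac1{128}+\frac1{384}+\eta<-\frac1{250}$. In the remaining case, let $u=s/\|s\|$ and $\lambda=\langle u,Hu\rangle\ge-\frac14$. Lemma 4.2 gives $\langle g,u\rangle\le\eta-\frac12(\lambda+\frac12)$. The right-hand side of (4.6) is then at most $-\frac18(1+\lambda)+\frac1{48}+2\eta<-\frac1{250}$. By induction and A.2, all iterations satisfy $k\le250T$ and $f(x_k)\le f(x_0)$, and the algorithm terminates.

Step 0 takes $n$ differences and gives $\Phi\le1$. The matrix $E_j$ changes only when $X_j$ is refreshed, which happens at most $250T/(2^j\mu)$ times. Summing over $j$, the refreshes take $O(TL_{\rm mix}\mathcal L/\mu)$ differences and add $O(T\mu L_{\rm mix}\mathcal L^2)$ to $\Phi$. By Lemma 4.1, there are therefore $O(TL_{\rm mix}\mathcal L^3/\mu)$ corrections.

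Each iteration also uses one gradient, and at most $i_*p_*+1$ products that do not lead to a correction. The total number of gradients is

$$O\Big(n+T\sqrt\mu\,\mathcal L^2+\frac{TL_{\rm mix}\mathcal L^3}{\mu}\Big)=O\big(n+T(L_{\rm mix}\mathcal L)^{1/3}\mathcal L^2\big),$$

which implies (4.5).

For the derivative-free variant, replace each gradient by central differences whose stepsize $t$ satisfies $\sqrt n\,t^2/6\le h^2/4$. This costs $2n$ function values per gradient. The error in $g$ is at most $\eta$ and the error in each difference is at most $h/2+h/2$, so the analysis is unchanged. □

## 5 A lower bound for deterministic first-order methods

We now construct a function that forces any deterministic method to solve a long sequence of linear systems, each requiring about $\sqrt\mu$ evaluations. A smooth binary counter discloses the systems one at a time. When they have used up the available dimensions, the counter replaces their common matrix.

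The resisting oracle goes back to Nemirovski and Yudin (1983). Flat gates and radial truncations are used by Carmon, Duchi, Hinder and Sidford (2020), and quadratic chains between successive gates by Zhou (2026). The closest construction is that of Wu et al. (2026), which also has sequential tasks sharing a matrix under a hierarchy of registers.

The additional difficulty here is A.3. It prevents us from using a gate on a dense linear form, or from truncating a long vector by its Euclidean norm. We therefore enter and leave each chain through sparse vectors, and truncate block by block. The blockwise truncation limits how quickly the matrix can be replaced, and this produces the exponent $1/9$.

### 5.1 Two building blocks

Fix a nondecreasing $C^\infty$ function $\psi$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Define

$$\Psi(\alpha)=\int_{-\infty}^\alpha\psi(t-1)\,dt,\qquad \sigma(t)=\int_0^t\psi(11-|u|)\,du.$$

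Then $\sigma(t)=t$ for $|t|\le10$, $\sigma'(t)=0$ for $|t|\ge11$, $0\le\sigma'\le1$ and $|\sigma|\le11$. In any dimension, let

$$\rho(y)=\sigma(\|y\|)\frac{y}{\|y\|},\qquad P(y)=\|y\|-\sigma(\|y\|)\ge0,$$

with $\rho(0)=0$. These maps are smooth, and their derivatives of orders one to three are bounded by absolute constants. The Jacobian $D\rho(y)$ is symmetric, with eigenvalue $\sigma'(\|y\|)$ along $y$ and $\sigma(\|y\|)/\|y\|$ on $y^\perp$.

**Lemma 5.1** *If $\|w\|=1$, $\lambda\ge1$ and $\langle w,\rho(y)\rangle\le3$, then $\|\nabla P(y)-\lambda D\rho(y)w\|\ge\frac12$.*

**Proof.** Let $t=\|y\|$. For $t\le10$ the norm equals $\lambda$, and for $t\ge11$ the radial component equals one. For $10<t<11$, let $\omega=\langle w,y\rangle/t$, so that $\omega\le0.3$. If $\omega\le-\frac12$, the radial component is $1-\sigma'(t)-\lambda\sigma'(t)\omega\ge\frac12$. Otherwise the tangential component has norm at least $\frac{10}{11}\sqrt{1-\omega^2}\ge\frac12$. □

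Let $m\ge1$ be an integer and, in this section, let $\mu=72m^2$. A *chain* is an orthonormal family $u_0,\dots,u_{m+1}$. With $\phi_0=\phi_{m+1}=\sqrt m$ and $\phi_1=\dots=\phi_m=1$, its symmetric matrix $A$ is defined by

$$\langle q,Aq\rangle=\mu\sum_{i=0}^m\Big(\frac{\langle u_i,q\rangle}{\phi_i}-\frac{\langle u_{i+1},q\rangle}{\phi_{i+1}}\Big)^2. \tag{5.1}$$

**Lemma 5.2** *We have $0\preceq A\preceq4\mu I$ and $\langle u_{m+1},(I+A)^{-1}u_0\rangle\ge\frac14$.*

**Proof.** The first claim follows from $\phi_i\ge1$. The vector $\bar u=\sum_i\phi_iu_i$ lies in the kernel of $A$, and $\|\bar u\|^2=3m$. Suppose that $q=\sum_i\phi_i\xi_iu_i$ is orthogonal to $\bar u$. The $\xi_i$ then have a zero weighted mean, so $\max_i|\xi_i|\le\sum_i|\xi_i-\xi_{i+1}|$. Hence

$$\|q\|^2\le3m(m+1)\sum_i(\xi_i-\xi_{i+1})^2\le\tfrac1{12}\langle q,Aq\rangle.$$

On the span of the chain, $(I+A)^{-1}$ is therefore within $\frac1{13}$ of the projector onto $\bar u$. The required entry is at least $\frac13-\frac1{13}>\frac14$. □

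### 5.2 The objective function

Set $\gamma_0=50\max\psi'+1$ and $\gamma=11\gamma_0+11$. The variables are a vector $q\in\mathbb R^N$, divided into $M$ blocks $q_I$ of size $b$, and *registers* $y_k,z_k\in\mathbb R^d$ for $k=1,\dots,K$. For an integer $k_0$, let $\ell=2^{k_0}$, and let $R=\mu\sqrt M$. We require that

$$K\ge k_0,\qquad R\ge\gamma,\qquad \ell\ge8\gamma^2\mu M^{2/3}. \tag{5.2}$$

The truncation $p(q)$ is defined blockwise by $p(q)_I=R\rho(q_I/R)$.

Consider a complete binary tree with its leaves at level $0$ and its root at level $K$. The children of a node $v$ are $v0$ and $v1$. The nodes of level $k_0$ are called *epochs*. The function depends on the following data.

- Each internal node $v$ has two unit vectors $w_v,w_v'\in\mathbb R^d$.
- Each leaf $t$ has a chain $u^t_0,\dots,u^t_{m+1}$ in $\mathbb R^N$, with matrix $A_t$. Chains below the same epoch are mutually orthogonal.
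- Each leaf $t$ has a coordinate vector $a_t$ and a unit vector $a_t'$ supported on one block $I_t$, such that
$$\|a_t-u_0^t\|\le\tfrac1{40},\qquad \|a_t'-u^t_{m+1}\|\le\tfrac1{40}. \tag{5.3}$$

For a leaf $t$, define

$$G_t=-\gamma^2\big[\sigma(\langle a_t,q\rangle/\gamma)+11\big],\qquad \chi_t=\psi\Big(\langle a_t',q\rangle-\tfrac1{10}\sqrt{1+\|q_{I_t}\|^2}\Big).$$

For a node $v$ of level $k\ge1$, define

$$\alpha_v=\langle w_v,\rho(2^{-k}y_k)\rangle,\quad \beta_v=\langle w_v',\rho(2^{-k}z_k)\rangle,\quad s_v=\psi(\alpha_v-2),\quad \chi_v=\psi(\beta_v-2).$$

The function $s_v$ switches from the first child to the second, and $\chi_v$ signals that the work below $v$ is finished. With $\Gamma_k=2^k(22\gamma^2+55k)$ and $\Theta_k=\Gamma_{k-1}+23\cdot2^k$, set

$$G_v^0=G_{v0}-2^k\chi_{v0}(\alpha_v+11),\qquad G_v^1=G_{v1}-2^k\chi_{v1}(\beta_v+11)-\Theta_k,$$

$$G_v=(1-s_v)G_v^0+s_vG_v^1-2^k\Psi(\alpha_v). \tag{5.4}$$

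We have $|\alpha_v|,|\beta_v|\le11$, $0\le\Psi(\alpha_v)\le10$ and $\Gamma_k=2\Gamma_{k-1}+55\cdot2^k$. Induction on $k$ therefore gives

$$-\Gamma_k\le G_v\le0,\qquad G_v^0-G_v^1\ge2^k. \tag{5.5}$$

For an epoch $e$, let $A_e$ be the sum of the matrices $A_t$ below it. By orthogonality, $0\preceq A_e\preceq4\mu I$. Set $Q_e=\frac12\langle p(q),A_ep(q)\rangle$, and $Q_v=(1-s_v)Q_{v0}+s_vQ_{v1}$ above level $k_0$. Our function is

$$F=\tfrac12\|q\|^2+\sum_{k=1}^K2^k\big[P(2^{-k}y_k)+P(2^{-k}z_k)\big]+G_{\rm root}+Q_{\rm root}. \tag{5.6}$$

We shall also use its expanded form. Let $\pi_{\rm root}=1$, $\pi_{v0}=\pi_v(1-s_v)$ and $\pi_{v1}=\pi_vs_v$. These weights are nonnegative, do not depend on $q$, and sum to one on each level. Then $Q_{\rm root}=\sum_e\pi_eQ_e$ and

$$G_{\rm root}=\sum_t\pi_tG_t-\sum_v\Big\{2^k\big[\pi_{v0}\chi_{v0}(\alpha_v+11)+\pi_{v1}\chi_{v1}(\beta_v+11)+\pi_v\Psi(\alpha_v)\big]+\pi_{v1}\Theta_k\Big\}, \tag{5.7}$$

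where $v$ ranges over the internal nodes and $k$ is the level of $v$.

**Lemma 5.3** *The function $F$ is a sum of elements, each depending only on the registers and on at most two blocks of $q$. Moreover, for an absolute constant $C_1\ge1$,*

$$F(0)-\inf F\le\Gamma_K,\qquad \|\nabla^2F\|\le C_1\ell,\qquad \|\nabla^3F\|\le C_1.$$

**Proof.** The structure follows from (5.7) and from expanding $Q_e$ over pairs of blocks. All terms of (5.6) other than $G_{\rm root}$ are nonnegative and vanish at the origin, so (5.5) gives the first inequality. The first two terms of (5.6) have second and third derivatives of norm $O(1)$.

Let $g_i(k)$ be the supremum of $\|\nabla^iG_v\|$ over all points and all nodes of level $k$. Then $g_i(0)=O(1)$ and $g_0(k)\le\Gamma_k$. At level $k\ge1$, the $i$-th derivatives of $\alpha_v$, $\beta_v$, $s_v$, $\Psi(\alpha_v)$, $\chi_{v0}$ and $\chi_{v1}$ are $O(2^{-ik})$ for $0\le i\le3$. In Leibniz's rule for (5.4), the highest derivatives of $G_{v0}$ and $G_{v1}$ appear as a convex combination. Thus

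$$g_i(k)\le g_i(k-1)+C\sum_{j<i}2^{-(i-j)k}g_j(k-1)+Ck2^{(1-i)k},\qquad i=1,2,3.$$

This gives, in turn, $g_1(k)=O((k+1)^2)$, $g_2(k)=O(1)$ and $g_3(k)=O(1)$.

Next, $\|p\|\le11R\sqrt M$, and $\|D^ip\|\le CR^{1-i}$ for $i=1,2,3$ because $p$ acts blockwise. It follows that

$$|Q_e|\le C\mu R^2M=C\mu^3M^2,\qquad \|\nabla^iQ_e\|\le C\mu\sqrt M\,R^{2-i}=CR^{3-i}\quad(i=1,2,3).$$

By (5.2), the quantity $[Q]=\max_{0\le i\le3}\ell^{\,i-3}\sup\|\nabla^iQ\|$ is therefore $O(1)$ for $Q=Q_e$. At a level $k>k_0$, Leibniz's rule gives

$$[Q_v]\le(1+C2^{k_0-k})\max\{[Q_{v0}],[Q_{v1}]\}.$$

The product of these factors is bounded, so $[Q_{\rm root}]=O(1)$. □

The next lemma shows that the gradient can be small only when the counter has finished.

**Lemma 5.4** *If $\|\nabla F(x)\|<\frac12$, then $\chi_{\rm root}(x)=1$.*

**Proof.** We first show that $q$ is small. Since $\|\nabla\chi_t\|\le1.1\max\psi'$, (5.7) gives

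$$\Big\|\nabla_qG_{\rm root}-\sum_t\pi_t\nabla_qG_t\Big\|\le\gamma_0-1. \tag{5.8}$$

Let $\bar A=\sum_e\pi_eA_e\succeq0$ and $\xi=q+Dp(q)\bar Ap(q)$. Then $\xi=\nabla_qF-\nabla_qG_{\rm root}$. Since $\|\nabla_qG_t\|\le\gamma$, we obtain $\|\xi\|\le\gamma+\gamma_0\le2\gamma$.

If $\sigma'(\|q_I\|/R)=0$ for some block, the component of $\xi$ along $q_I$ would be $\|q_I\|\ge10R>2\gamma$. We may therefore define $\zeta$ by $\zeta_I=p(q)_I/\sigma'(\|q_I\|/R)$. It satisfies $Dp(q)\zeta=p(q)$, whence

$$\langle\zeta,q\rangle\le\langle\zeta,\xi\rangle\le2\gamma\|\zeta\|.$$

Write $\zeta=\zeta'+\zeta''$, where $\zeta'$ collects the blocks with $\|q_I\|\le10R$. On these blocks $\zeta_I=q_I$. On the others, $\zeta_I$ is a positive multiple of $q_I$ with norm at least $10R$. Consequently,

$$\|\zeta'\|^2+10R\|\zeta''\|\le2\gamma\|\zeta'\|+2\gamma\|\zeta''\|.$$

This implies $(10R-2\gamma)\|\zeta''\|\le\gamma^2$, which forces $\zeta''=0$ because $R\ge\gamma$. We conclude that, at $x$,

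$$p(q)=q,\qquad Dp(q)=I,\qquad \|q\|\le2\gamma,\qquad 0\le Q_v\le8\gamma^2\mu\le\ell \tag{5.9}$$

for every node $v$ of level at least $k_0$.

We now descend the tree. Call a node *active* if its weight equals one in a neighbourhood of $x$. The root is active. Suppose that $v$ is active and has level $k\ge1$. Near $x$, the sum $G_{\rm root}+Q_{\rm root}$ depends on $y_k$ and $z_k$ only through $\alpha_v$ and $\beta_v$. With $y=2^{-k}y_k$ and $z=2^{-k}z_k$, we thus have

$$\nabla_{y_k}F=\nabla P(y)-\lambda D\rho(y)w_v,\qquad \nabla_{z_k}F=\nabla P(z)-\lambda'D\rho(z)w_v'.$$

Here

$$\lambda=(1-s_v)\chi_{v0}+\psi(\alpha_v-1)+2^{-k}\psi'(\alpha_v-2)\big[G_v^0-G_v^1+Q_{v0}-Q_{v1}\big],$$

where the $Q$ terms are absent if $k\le k_0$. The bracket is nonnegative by (5.5) and (5.9). Also, $\lambda'$ is $s_v\chi_{v1}$ plus the contribution of the parent's term containing $\chi_v$, if there is a parent. This contribution is nonnegative by (5.7). Hence

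$$\lambda\ge(1-s_v)\chi_{v0}+\psi(\alpha_v-1),\qquad \lambda'\ge s_v\chi_{v1}. \tag{5.10}$$

If $2\le\alpha_v\le3$, then $\lambda\ge1$, and Lemma 5.1 contradicts $\|\nabla F(x)\|<\frac12$. So either $\alpha_v<2$ and $v0$ is active, or $\alpha_v>3$ and $v1$ is active. We thus reach an active leaf $t$, below an active epoch $e$.

By (5.9), $\nabla_qG_t=-\gamma a_t$. Then (5.8) gives $\|(I+A_e)q-\gamma a_t\|\le\gamma_0$. Lemma 5.2, (5.3) and the orthogonality of the chains give

$$\langle a_t',(I+A_e)^{-1}a_t\rangle\ge\tfrac14-\tfrac2{40}=\tfrac15.$$

Therefore $\langle a_t',q\rangle\ge\gamma/5-\gamma_0$ and $\|q\|\le\gamma+\gamma_0$. The argument of $\psi$ in $\chi_t$ is at least $\gamma/5-\gamma_0-(1+\gamma+\gamma_0)/10=1$, so $\chi_t=1$.

Finally, we climb back. Let $v$ be an active node whose active child has $\chi=1$. If that child were $v0$, we would have $\alpha_v<2$ and $\lambda\ge1$ by (5.10), which Lemma 5.1 excludes. The child is therefore $v1$, and $\lambda'\ge1$. Lemma 5.1 then forces $\beta_v>3$, so that $\chi_v=1$. Induction up to the root completes the proof. □

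### 5.3 The resisting oracle

We arrange the data in a list of *items*. The list of a leaf $t$ is

$$(u_0^t,a_t),\ u_1^t,\ \dots,\ u_m^t,\ (u_{m+1}^t,a_t').$$

The list of an internal node $v$ consists of the list of $v0$, then $w_v$, then the list of $v1$, then $w_v'$. The list of the root has $\mathcal N=(m+4)2^K-2$ items, and the *index* of an item is its position there.

We call the functions $s_v$, $\Psi(\alpha_v)$ and $\chi_v$ (including $\chi_t$ for leaves) *gates*. Each gate depends on one item and is given that item's index. Two facts follow from the ordering.

(a) The index of $\chi_v$ is the last index in the list of $v$.

(b) If the list of $v$ starts at an index $j>1$, then $\pi_v$ has a factor $s_{v'}$ of index $j-1$.

**Lemma 5.5** *Suppose that (5.2) holds and that*

$$(m+4)\ell\le N/20000,\qquad \min[b,d]\ge242\log(4\mathcal N). \tag{5.11}$$

*Then, for every deterministic first-order method, the data can be chosen so that $\|\nabla F\|\ge\frac12$ at its first $\mathcal N$ evaluation points.*

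**Proof.** We choose item $i$ after receiving the $i$-th evaluation point $x^i$, whose $q$-part we denote by $q^i$. If the method stops early, we continue with arbitrary points. We enforce two conditions.

1. Every gate of index $i$ vanishes, together with its gradient, at $x^1,\dots,x^i$.
2. Suppose that item $i$ contains a chain vector of an epoch whose list starts at index $j$. Then this vector is orthogonal to the span $W$ of $p(q^j),\dots,p(q^i)$ and of the epoch's earlier chain vectors.

Let $w$ be a random unit vector in $\mathbb R^d$ or $\mathbb R^b$ whose entries have equal size and independent uniform signs. By Hoeffding's inequality and (5.11), for any fixed $y$,

$$\mathbb P\big[\langle w,y\rangle>\|y\|/11\big]\le e^{-\min[b,d]/242}\le1/(4\mathcal N). \tag{5.12}$$

If item $i$ is $w_v$ or $w_v'$, a union bound gives a choice with $\alpha_v\le1$, respectively $\beta_v\le1$, at $x^1,\dots,x^i$. This ensures condition 1.

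For the other items, (5.11) gives $\dim W\le2(m+4)\ell\le N/10000$. Let $\Pi_W$ be the orthogonal projector onto $W$. We choose as follows.

- An interior chain vector is any unit vector orthogonal to $W$.
- The vector $a_t$ is a coordinate vector with $\|\Pi_Wa_t\|^2\le1/10000$. One exists by averaging.
- For $a_t'$, draw a block uniformly and a random vector $w$ on it as above. Then $\mathbb E\|\Pi_Wa_t'\|^2=\dim W/N$, so $\|\Pi_Wa_t'\|^2\le1/5000$ with probability at least $\frac12$. By (5.12), with probability at least $\frac34$ the argument of $\psi$ in $\chi_t$ is negative at all of $x^1,\dots,x^i$. We fix a choice with both properties.

We let $u_0^t$ and $u_{m+1}^t$ be the normalized projections of $a_t$ and $a_t'$ onto the respective spaces $W^\perp$. If $u$ is obtained in this way from a unit vector $a$, then $\|u-a\|^2\le2\|\Pi_Wa\|^2$. Hence (5.3) holds, and so do conditions 1 and 2.

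It remains to specify the answers. Start from the expanded form of $F$, with each $Q_e$ written as a sum of squares by (5.1). Replace every gate of index larger than $i$ by zero. Then delete every remaining term that involves an item of index larger than $i$. The resulting function $F_i$ depends only on the first $i$ items, and we answer the $i$-th call with $F_i(x^i)$ and $\nabla F_i(x^i)$.

We claim that these are the value and gradient of the final $F$. By condition 1, all gates of index at least $i$ vanish to first order at $x^i$, so the replacement has no effect there. Each deleted term also vanishes to first order at $x^i$, for one of the following reasons.

- A term containing $\alpha_v+11$ or $\beta_v+11$, with an item of index larger than $i$, has the factor $\chi_{v0}$ or $\chi_{v1}$ respectively. By (a), this factor has index at least $i$.
- A term $\pi_tG_t$ in which $a_t$ has index larger than $i$ has, by (b), a gate of index at least $i$ as a factor.
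- A deleted square involves two consecutive chain vectors, both of index at least $i$. If the list of their epoch $e$ starts at or before $i$, both are orthogonal to $p(q^i)$ by condition 2. Otherwise (b) applies to the factor $\pi_e$.

The points $x^i$ are therefore those generated by the method on $F$. Since $\chi_{\rm root}$ has index $\mathcal N$, it vanishes at all of them, and Lemma 5.4 applies. □

Choosing the parameters now gives our main result.

**Theorem 5.6** *There are absolute constants $c,C>0$ with the following property. Suppose that*

$$T\ge n,\qquad \Lambda\ge n,\qquad C\log^2(3T)\le r\le n. \tag{5.13}$$

*Then, for every deterministic first-order method, there is a $C^\infty$ function satisfying A.1–A.3 on which the method needs at least*

$$c\,\frac{r^{2/9}n^{1/9}\,T}{\log T} \tag{5.14}$$

*evaluations to produce a point with $\|\nabla f(x)\|\le\epsilon$. The index sets of the elements depend only on $n$, $r$ and $T$, and may be given to the method.*

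**Proof.** By taking $C$ large in (5.13), we may assume that $r$, $n$ and $T$ exceed any given absolute constant. Set

$$b=\lfloor r/4\rfloor,\qquad M=\lfloor n/(2b)\rfloor,\qquad N=bM\in[n/4,n/2],\qquad m=\lfloor c_0(Nb^2)^{1/9}\rfloor,$$

where $c_0$ is a small absolute constant. Let $\ell=2^{k_0}$ be the largest power of two with $(m+4)\ell\le N/20000$. Then

$$m\ell\ge\frac{N}{200000},\qquad m\mu M^{2/3}=72m^3(N/b)^{2/3}\le72c_0^3N.$$

We fix $c_0$ small enough for these inequalities to imply $\ell\ge8\gamma^2\mu M^{2/3}$. For large $n$, we then have $m\ge c\,r^{2/9}n^{1/9}$, $R\ge\gamma$ and $\ell=O(n^{8/9})$.

Let $\tau=2\sqrt{C_1}$, and let $K$ be the largest integer with $4\tau\Gamma_K\le T$. Since $\Gamma_{k_0}=O(n^{8/9}\log n)$ and $T\ge n$, we have $K\ge k_0$. Thus (5.2) holds. Moreover,

$$cT/\log T\le2^K\le T,\qquad \mathcal N\le T^2.$$

Take $d=\lceil242\log(4T^2)\rceil$. For large $C$, (5.13) gives $d\le b$ and $2Kd\le r/2$. Hence (5.11) holds, and $F$ has $N+2Kd\le n$ variables. By Lemma 5.3, it has order $2Kd+2b\le r$, with index sets fixed in advance.

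Define $f(x)=4\tau F(x/\tau)$, independent of any unused variables. Lemma 5.3 gives

$$f(0)-\inf f\le T,\qquad \|\nabla^3f\|\le1,\qquad \|\nabla^2f\|\le\tau\ell\le n\le\Lambda.$$

A method for $f$ induces one for $F$, and we count its output as one more evaluation point. By Lemma 5.5, the data can be chosen so that $\|\nabla f\|\ge2$ at the first $\mathcal N$ points. At least $\mathcal N-1\ge m2^K$ evaluations are therefore needed, which gives (5.14). □

## 6 Discussion and conclusions

Under (5.13), the deterministic first-order oracle complexity of the class A.1–A.3 lies between

$$c\,r^{2/9}n^{1/9}\,T/\log T\qquad\text{and}\qquad C\,r^{8/9}n^{1/9}\,T\mathcal L^3.$$

Take, for example, $L_g=L_H=\Delta=1$, $\epsilon=n^{-2}$ and $r$ a large multiple of $\log^2n$. Both bounds are then $n^{1/9}\epsilon^{-3/2}$ up to powers of $\log n$. No deterministic method can therefore have a bound of the form $(n+n^aT)$ times a polynomial in $r$ and $\mathcal L$ with $a<1/9$. In this sense, partial separability alone reduces the factor $n$ of Cartis et al. (2010) to $n^{1/9}$, and no further.

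Up to logarithms, (4.5) improves on the unstructured factor $n^{1/3}$ whenever $r$ is small compared with $n^{1/4}$. At $r=n$, (5.14) gives only a weaker form of the bound of Wu et al. (2026). Its interest lies in small $r$.

These conclusions depend on the model. Section 3 uses the Lipschitz conditions far from the iterates, whereas Cartis et al. (2010) state theirs on the path of iterates. Algorithm PS-FD also needs the problem's constants, assumes exact arithmetic, and solves a convex problem at every refresh, so we make no claim about its practical efficiency. The lower bound does not apply when the elements can be evaluated individually.

Several questions remain open. Our example needs elements of size about $\log^2T$, and the optimal exponent for a fixed $r\ge2$ may be smaller than $1/9$. The choice of the sparse vectors in Lemma 5.5 relies on the method being deterministic, so randomization might also help. Finally, the two bounds differ by a factor $r^{2/3}$ beyond logarithms, and we have no matching lower bound for the factor $n^{10/9}$ in the derivative-free case.
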